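\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}

\title{\bf A Short Proof that Categorical Bundling Is Robustly Optimal under Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces one buyer with additive values for goods that are divided into categories. She knows only that the item means, together with one strongly convex moment of each category's total value, lie in a convex compact set. Che and Zhong showed that she maximizes her worst-case revenue by selling each category as a bundle at a random price. We give a short proof that does not construct the mechanism. When the category means are positive, we also recover their explicit saddle point. With Strassen's theorem, the argument extends to convex ambiguity sets with finite means that restrict only the item means and the distributions of the category values.
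\end{abstract}

\section{Introduction}

Why can a seller who knows only a few moments of demand ignore complicated mechanisms? Che and Zhong (2025) consider a seller of several goods who faces one buyer with additive values. The goods are partitioned into categories. The seller knows that the mean of each item and a strongly convex moment of each category's value lie in a convex compact set. Their main theorem says that no mechanism guarantees more revenue than selling the categories as separate bundles at random prices.

Their proof builds both sides of a saddle point and checks that each is a best reply to the other. It shows that the equations defining nature's distribution have a unique and continuous solution. It then proposes a price density, computes the resulting revenue, and bounds all other mechanisms by virtual values. Since the moments are known only up to a set, it ends with a perturbation argument based on the implicit function theorem.

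Our first result, Theorem~\ref{thm:main}, is their theorem with a shorter proof. We compare the seller's guarantee with a single number $\rho$, the worst-case sum of the monopoly profits of the categories. A separating hyperplane shows that random bundle prices guarantee $\rho$. For the converse, nature replaces any distribution by a truncated Pareto distribution with the same moments, and one incentive constraint shows that no mechanism can then beat the original monopoly profits. The proof needs no price density, no uniqueness or continuity of solutions to the moment equations, and neither the envelope theorem nor the implicit function theorem. It also covers categories with zero mean or zero variance, which the explicit construction leaves aside.

Our second result, Theorem~\ref{thm:saddle}, shows that the explicit solution is not lost. When the category means are positive, the saddle point of Che and Zhong follows from Theorem~\ref{thm:main} and one more supporting hyperplane. Their price distributions turn out to be the only optimal ones. Finally, Theorem~\ref{thm:general} treats convex ambiguity sets with finite means that restrict only the item means and the distributions of category values. This includes their Theorem~4. It is the only place where we use Strassen's theorem, and the first two results do not depend on it.

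We draw on two lines of work. The first is robust pricing of a single good. Carrasco et al.\ (2018) solve that problem under moment conditions. Chen, Hu and Wang (2024) use the minimax theorem to reduce it to a worst-case posted-price problem, which they solve for several measures of dispersion. Our first step is their reduction applied to a vector of prices, and we prove it by the standard argument for the minimax theorem of Fan (1953). Our second step uses an observation of Roesler and Szentes (2017): a truncated Pareto distribution is the least dispersed one with a given mean and monopoly profit. Deb and Roesler (2024) apply this idea to several goods.

The second line is robust multidimensional screening. Carroll (2017) proves that separate sales are optimal when only the marginals are known, and Gravin and Lu (2018) extend this to a buyer with a budget. The comonotone Pareto distributions that we use are those of Che and Zhong. They too use a minimax theorem, in the proof of their Theorem~4, where the upper bound on revenue comes from Carroll's theorem. What we add is the observation that the two single-good arguments, joined by an elementary bound on multi-good revenue, already prove the whole result. That bound can be read as a finite-difference form of the integration along rays in Armstrong (1996). The idea of taking a worst case to be the invariant law of a Markov chain, which we use for Theorem~\ref{thm:general}, is Carroll's.

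Section~\ref{sec:model} sets out the model. Section~\ref{sec:moment} treats moment conditions and Section~\ref{sec:general} treats general ambiguity sets. Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs.

\section{Model}\label{sec:model}

The set of goods is $N=\{1,\dots,n\}$, and $\K$ is a partition of $N$ into categories. The buyer's values are $v\in\R^n_+$. For $K\subset N$ we write $v_K=\sum_{i\in K}v_i$, and likewise $m_K$ for a vector $m$ of means.

\paragraph{Moment conditions:}
Each category has a twice-differentiable function $\phi_K:\R_+\to\R_+$ with $\phi_K''\ge\varepsilon>0$. We call $\E_F[\phi_K(v_K)]$ the \emph{dispersion} of $K$ under $F$. Given a convex compact set $\Omega\subset\R_+^{n+|\K|}$, the ambiguity set is
\begin{equation}\label{eq:F}
\F=\Big\{F\in\Delta(\R^n_+):\ \big((\E_F[v_i])_{i\in N},\,(\E_F[\phi_K(v_K)])_{K\in\K}\big)\in\Omega\Big\}.
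\end{equation}
This set is convex, and we assume it is nonempty.

\begin{example}\label{ex}
There are three goods with means $2$, $1$ and $2$, and $\K=\{\{1\},\{2,3\}\}$. The seller also knows that $\E[v_1^2]=2e-1$ and $\E[(v_2+v_3)^2]=2e^2-1$.
\end{example}

\paragraph{Feasible mechanisms:}
A mechanism $M=(q,t)$ consists of Borel maps $q:\R^n_+\to[0,1]^n$ and $t:\R^n_+\to\R_+$. It is \emph{feasible} if, for all $v,v'\in\R_+^n$,
\begin{align}
v\cdot q(v)-t(v)&\ge v\cdot q(v')-t(v'),\tag{IC}\\
v\cdot q(v)-t(v)&\ge0.\tag{IR}
\end{align}
Let $\M$ be the set of feasible mechanisms, and let $R(M,F)=\E_F[t(v)]$.

\paragraph{$\K$-bundled sales:}
Let $G$ be a distribution of price vectors on $[0,\infty]^{\K}$, with marginals $G_K$. The mechanism $M_G$ draws a vector and offers each bundle $K$ at price $p_K$, where an infinite price means no sale. Thus
\[
q_i(v)=G_K([0,v_K])\quad(i\in K),\qquad t(v)=\sum_{K\in\K}\int_{[0,v_K]}p\,G_K(dp).
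\]
This mechanism is feasible, depends only on the marginals of $G$, and is a $\K$-bundled sales mechanism in the sense of Che and Zhong. With the convention $\infty\cdot0=0$, its revenue is
\begin{equation}\label{eq:rev}
R(M_G,F)=\int\sum_{K\in\K}p_K\,F(v_K\ge p_K)\,G(dp).
\end{equation}

\paragraph{Robust optimality:}
The optimal revenue guarantee is
\[
R^*=\sup_{M\in\M}\,\inf_{F\in\F}R(M,F),
\]
and a mechanism that attains the supremum is \emph{robustly optimal}. A pair $(M^*,F^*)\in\M\times\F$ is a \emph{saddle point} if $R(M,F^*)\le R(M^*,F^*)\le R(M^*,F)$ for all $M\in\M$ and $F\in\F$. We compare $R^*$ with
\[
\rho=\inf_{F\in\F}\sum_{K\in\K}r_K(F),\qquad\text{where}\quad r_K(F)=\sup_{p\ge0}\,p\,F(v_K\ge p).
\]
Here $r_K(F)$ is the monopoly profit from bundle $K$. By Markov's inequality it is at most $\E_F[v_K]$.

\section{Robust Optimality of $\K$-bundled Sales}\label{sec:moment}

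The main result is Theorem~1 of Che and Zhong, together with a formula for the guarantee.

\begin{theorem}\label{thm:main}
For the ambiguity set \eqref{eq:F}, some $\K$-bundled sales mechanism $M_G$ is robustly optimal, and $R^*=\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{The seller's side:}
A seller who knew $F$ could earn $\sum_Kr_K(F)\ge\rho$ by pricing the bundles. Since $\F$ is convex, randomizing the prices lets her secure $\rho$ without knowing $F$. It remains to explain why other mechanisms do not help.

\paragraph{Nature's side:}
Let $X$ satisfy $\Pr(X\ge x)=1/x$ for $x\ge1$. Given item means $m\in\R^n_+$ and numbers $\alpha_K\in(0,m_K]$, put
\begin{equation}\label{eq:pareto}
V_i=\frac{m_i}{m_K}\min\{\alpha_KX,\beta_K\}\quad(i\in K),\qquad \beta_K=\alpha_Ke^{m_K/\alpha_K-1}.
\end{equation}
If $m_K=0$, set $\alpha_K=\beta_K=0$ and $V_i=0$ for $i\in K$. For $m_K>0$ we have $\E[V_K]=\alpha_K+\alpha_K\log(\beta_K/\alpha_K)=m_K$, so $\E[V_i]=m_i$ for every $i$. We call the law of $V$ a \emph{Pareto distribution}. Its \emph{floor} is $\sum_K\alpha_K$, the lowest possible total value.

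Two facts complete the argument. First, every $F\in\F$ has the same moments as a Pareto distribution with $\alpha_K\le r_K(F)$ for all $K$. The choice $\alpha_K=r_K(F)$ gives weakly too little dispersion, and lowering $\alpha_K$ supplies the rest. Second, no mechanism earns more than the floor of a Pareto distribution. The reason is that type $\theta v$, with $\theta>1$, can imitate type $v$, and under a Pareto distribution the resulting rents absorb all surplus above the floor.

\subsection{Implications for the saddle point}

Once we know that optimal random prices exist, nature's incentives determine their form.

\begin{theorem}\label{thm:saddle}
Let $\F$ be given by \eqref{eq:F}, and suppose that $m_K>0$ for every $K$ and every $(m,s)\in\Omega$. Then $\F$ contains a Pareto distribution of smallest floor. Let $F^*$ be any such distribution, with parameters $(\alpha_K,\beta_K)$. Then $R^*=\sum_K\alpha_K$, and $M_G$ is robustly optimal if and only if, for every $K$,
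\begin{itemize}
\item when $\alpha_K=\beta_K$, $G_K$ is the point mass at $\alpha_K$;
\item when $\alpha_K<\beta_K$, $G_K$ has density $\lambda_K\big(\phi_K'(\beta_K)-\phi_K'(p)\big)/p$ on $[\alpha_K,\beta_K]$, where $\lambda_K$ makes this integrate to one.
\end{itemize}
For such $G$, the pair $(M_G,F^*)$ is a saddle point.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:saddle}.
\end{proof}

This is the pair that Che and Zhong construct when $m_K>0$ and $s_K>\phi_K(m_K)$. In Example~\ref{ex}, the only Pareto distribution in $\F$ has $(\alpha,\beta)=(1,e)$ for good 1 and $(\alpha,\beta)=(1,e^2)$ for the bundle $\{2,3\}$.\footnote{The second moment of $\min\{\alpha X,\beta\}$ is $2\alpha\beta-\alpha^2$. With the mean $m$ fixed, its derivative in $\alpha$ is $2\alpha((1-u)e^u-1)$, where $u=m/\alpha-1$. This is negative for $\alpha<m$.} Hence $R^*=2$. The price densities are $(e-p)/p$ on $[1,e]$ and $(e^2-p)/((e^2+1)p)$ on $[1,e^2]$.

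\section{General Distributional Ambiguity}\label{sec:general}

In the proof of Theorem~\ref{thm:main}, the form of the moment conditions serves only to place a Pareto distribution in $\F$. We can drop that form if we let nature keep the distribution of each category value and choose a suitable coupling.

\begin{theorem}\label{thm:general}
Let $\F\subset\Delta(\R^n_+)$ be a nonempty convex set of distributions with finite means. Suppose that $F'\in\F$ whenever $F'$ has the same item means, and the same law of each $v_K$, as some $F\in\F$. Then some $M_G$ is robustly optimal, and $R^*=\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The regular $\K$-Knightian ambiguity sets with mean restrictions in Theorem~4 of Che and Zhong satisfy these hypotheses. We do not need their closedness and tightness conditions, and the guarantee is attained. Carroll's theorem is not used. Its case of an additive buyer with finite means is obtained by taking the finest partition and fixing the marginals.

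\section{Concluding Remarks}\label{sec:conclusion}

Under the moment conditions, the multi-good guarantee is the worst-case sum of single-good monopoly profits. Convexity of the ambiguity set lets the seller reach this number, and nature's freedom to choose the joint distribution stops her from exceeding it. Neither fact requires knowing the optimal prices.

We have not revisited the results of Che and Zhong on the necessity of $\K$-bundling or on informational robustness. The uniqueness in Theorem~\ref{thm:saddle} holds among the mechanisms $M_G$, and we make no claim about uniqueness in all of $\M$.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Armstrong, M. (1996). Multiproduct nonlinear pricing. \emph{Econometrica} 64, 51--75.

Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P., and Moreira, H. (2018). Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory} 177, 245--279.

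Carroll, G. (2017). Robustness and separation in multidimensional screening. \emph{Econometrica} 85, 453--488.

Che, Y.-K., and Zhong, W. (2025). Robustly optimal mechanisms for selling multiple goods. \emph{Review of Economic Studies}; arXiv:2105.02828. Theorem numbers refer to the August 2024 manuscript.

Chen, Z., Hu, Z., and Wang, R. (2024). Screening with limited information: A dual perspective. \emph{Operations Research}, doi:10.1287/opre.2022.0016.

Deb, R., and Roesler, A.-K. (2024). Multi-dimensional screening: Buyer-optimal learning and informational robustness. \emph{Review of Economic Studies}; arXiv:2105.12304.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

Gravin, N., and Lu, P. (2018). Separation in correlation-robust monopolist problem with budget. \emph{Proceedings of SODA 2018}.

Roesler, A.-K., and Szentes, B. (2017). Buyer-optimal learning and monopoly pricing. \emph{American Economic Review} 107, 2072--2080.

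Shaked, M., and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\par\endgroup

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: Some $M_G$ guarantees $\rho$.}
For $F\in\F$, the function $p\mapsto pF(v_K\ge p)$ is bounded and upper semicontinuous on $[0,\infty]$. (It tends to $0$ at infinity because the mean is finite.) The distributions $G$ form a weakly compact set, so by \eqref{eq:rev} the sets
\[
\{G:\ R(M_G,F)\ge\rho-\eta\},\qquad F\in\F,\ \eta>0,
\]
are compact. It suffices to show that any finitely many of them intersect.

If not, there are $F_1,\dots,F_d\in\F$ and $\eta>0$ such that the convex set of vectors $(R(M_G,F_j))_{j\le d}$ misses the orthant $[\rho-\eta,\infty)^d$. A separating hyperplane gives weights $\gamma_j\ge0$, summing to one, such that $F=\sum_j\gamma_jF_j$ satisfies $R(M_G,F)\le\rho-\eta$ for every $G$. Taking deterministic prices gives $\sum_Kr_K(F)\le\rho-\eta$. Since $F\in\F$, this contradicts the definition of $\rho$.

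\paragraph{Step 2: Every $F\in\F$ has the moments of a Pareto distribution with $\alpha_K\le r_K(F)$.}
Use the item means of $F$ in \eqref{eq:pareto}. Only the dispersions remain to be matched, and a category with zero mean needs no attention. Fix any other category $K$, and write $\phi=\phi_K$, $m=m_K$, $s=\E_F[\phi(v_K)]$ and $r=r_K(F)\in(0,m]$. For $\alpha\in(0,m]$, let $Y_\alpha=\min\{\alpha X,\alpha e^{m/\alpha-1}\}$, which has mean $m$.

Let $\beta=re^{m/r-1}$. Since $F(v_K\ge p)\le\min\{1,r/p\}$, the variable $Y_r$ first-order dominates $\min\{v_K,\beta\}$. The function $\psi(x)=\phi(x)-\phi'(\beta)x$ decreases up to $\beta$ and increases afterwards. Hence
\[
\E[\psi(Y_r)]\le\E_F[\psi(\min\{v_K,\beta\})]\le\E_F[\psi(v_K)].
\]
As $Y_r$ and $v_K$ have the same mean, $\E[\phi(Y_r)]\le s$.

On the other hand, the atom at the top of $Y_\alpha$ contributes $\alpha^2e^{m/\alpha-1}$ to $\E[Y_\alpha^2]$. So $\phi''\ge\varepsilon$ gives
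\begin{equation}\label{eq:growth}
\E[\phi(Y_\alpha)]\ge\phi(0)+\phi'(0)m+\tfrac{\varepsilon}{2}\,\alpha^2e^{m/\alpha-1}\longrightarrow\infty\qquad\text{as }\alpha\downarrow0.
\end{equation}
The left side is continuous in $\alpha$ by bounded convergence, so it equals $s$ at some $\alpha_K\in(0,r]$.

\paragraph{Step 3: No mechanism earns more than the floor of a Pareto distribution.}
Fix $(q,t)\in\M$. Let $c(v)$ be the value that type $v$ forgoes plus the payment he makes. By (IC),
\begin{equation}\label{eq:c}
c(v):=v\cdot(\mathbf 1-q(v))+t(v)=\min_{v'}\big\{v\cdot(\mathbf 1-q(v'))+t(v')\big\}.
\end{equation}
Thus $c$ is nondecreasing, and $0\le c(v)\le v_N$ by (IR). For $\theta>1$, type $\theta v$ can report $v$, so $c(\theta v)\le\theta v\cdot(\mathbf 1-q(v))+t(v)$. Equivalently,
\begin{equation}\label{eq:scale}
(\theta-1)\,t(v)\le\theta c(v)-c(\theta v).
\end{equation}

Let $V=V(X)$ be as in \eqref{eq:pareto}, with floor $a$. The event $X\ge\theta$ has probability $1/\theta$. Conditional on it, $V$ is distributed as $V(\theta X)$, and $V(\theta X)\le\theta V(X)$ in every coordinate. Off this event, $c(V)\le V_N\le\theta a$. Therefore
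\begin{equation}\label{eq:reset}
\E[c(V)]\le\tfrac1\theta\,\E[c(\theta V)]+\big(1-\tfrac1\theta\big)\theta a.
\end{equation}
Together, \eqref{eq:scale} and \eqref{eq:reset} give $\E[t(V)]\le\theta a$. Now let $\theta\downarrow1$.

\paragraph{Conclusion.}
Steps 3, 2 and 1 give, in this order, the first three inequalities in
\begin{equation}\label{eq:chain}
R^*\le\inf\{\text{floors of Pareto distributions in }\F\}\le\rho\le\inf_{F\in\F}R(M_G,F)\le R^*.
\end{equation}
So all of them are equalities. \qed

\subsection{Proof of Theorem~\ref{thm:saddle}}\label{app:saddle}

\paragraph{The saddle point.}
On the compact set $\Omega$, the means and dispersions are bounded and each $m_K$ is bounded away from zero. By \eqref{eq:growth}, the $\alpha_K$ of the Pareto distributions in $\F$ are then bounded away from zero. The moments are continuous in $(m,\alpha)$, so the parameters of these distributions form a compact set. Hence a smallest floor is attained, and by \eqref{eq:chain} it equals $R^*$.

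Let $M_G$ be robustly optimal. By Step 3, $R(M,F^*)\le R^*\le R(M_G,F)$ for all $M\in\M$ and $F\in\F$. So $(M_G,F^*)$ is a saddle point with value $\sum_K\alpha_K$. We show that $G$ has the stated marginals. The converse then follows, because an optimal $M_G$ exists and is determined by its marginals.

\paragraph{The prices.}
Under $F^*$, a price for bundle $K$ earns $\alpha_K$ if it lies in $[\alpha_K,\beta_K]$, and less otherwise. So $G_K$ is concentrated on this interval, which settles the case $\alpha_K=\beta_K$.

Now suppose $\alpha_K<\beta_K$, and drop the subscript $K$. Let $Y=\min\{\alpha X,\beta\}$, with mean $m$ and dispersion $s$. Let $\tau(x)=\int_{[0,x]}p\,G_K(dp)$, and define
\[
w(m',s')=\inf\big\{\E[\tau(Z)]:\ Z\ge0,\ \E[Z]=m',\ \E[\phi(Z)]=s'\big\}.
\]
Nature stays in $\F$ if it replaces $Y$ in \eqref{eq:pareto} by any $Z\ge0$ with moments $(m,s)$. Hence $w(m,s)=\E[\tau(Y)]$.

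The function $w$ is convex and finite on the convex set of attainable moments. That set contains every $(m',s')$ with $m'>0$ and $s'\ge\phi(m')$, by \eqref{eq:growth} and the intermediate value theorem. Since $Y$ is not constant, $s>\phi(m)$, so $(m,s)$ is an interior point. Thus $w$ has a supporting affine function $b_0+b_1m'-\lambda s'$ at $(m,s)$.

Put $h(x)=b_0+b_1x-\lambda\phi(x)$. Taking $Z$ constant shows that $h\le\tau$ on $\R_+$, while $\E[h(Y)]=\E[\tau(Y)]$. Now $Y$ has a positive density on $(\alpha,\beta)$ and an atom at $\beta$, and $\tau$ is right-continuous. It follows that $h=\tau$ on $[\alpha,\beta]$.

Below $\alpha$ we have $h\le\tau=0$. So $\tau(\alpha)=h(\alpha)\le0$, and $G_K$ has no atom at $\alpha$. Everywhere we have $h\le\tau\le\tau(\beta)=h(\beta)$. So $h'(\beta)=0$, that is, $b_1=\lambda\phi'(\beta)$. Therefore, on $[\alpha,\beta]$,
\[
p\,G_K(dp)=h'(p)\,dp=\lambda\big(\phi'(\beta)-\phi'(p)\big)\,dp,
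\]
and $\lambda$ is fixed by the total mass. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

We use the following form of the theorem of Strassen (1965); see also Shaked and Shanthikumar (2007, Theorem 4.A.5).\footnote{The usual statement gives a coupling with $\E[Z\mid Z']\le Z'$. The kernel is the conditional law of $Z$ given $Z'=x$, redefined as the point mass at $x$ on a null set.}
\begin{quote}
Let $Z,Z'\ge0$ have finite means, with $\E[\min\{Z,p\}]\le\E[\min\{Z',p\}]$ for all $p>0$. Then there is a Markov kernel $\kappa$ on $\R_+$ that carries the law of $Z'$ to the law of $Z$ and satisfies $\int y\,\kappa(x,dy)\le x$ for all $x$.
\end{quote}

Step 1 of Appendix~\ref{app:main} used only convexity and finite means, so some $M_G$ guarantees $\rho$. Fix $F\in\F$ and $\theta>1$, and write $r_K=r_K(F)$ and $a=\sum_Kr_K$. It suffices to find $V$, with law in $\F$, that satisfies \eqref{eq:reset} for every mechanism. Then \eqref{eq:scale} gives $R^*\le\theta a$, and $R^*\le\rho$ follows because $F$ and $\theta$ are arbitrary.

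\paragraph{Construction of $V$.}
Let $Z_K'$ be distributed as $\theta v_K$ with probability $1/\theta$, and equal to $\theta r_K$ otherwise. For $p>0$,
\[
\E_F[\min\{v_K,p\}]-\tfrac1\theta\,\E_F[\min\{\theta v_K,p\}]=\int_{p/\theta}^pF(v_K>x)\,dx\le\big(1-\tfrac1\theta\big)\min\{p,\theta r_K\},
\]
since the integrand is at most $\min\{1,\theta r_K/p\}$. This is Strassen's condition for $v_K$ and $Z_K'$. Let $\kappa_K$ be the resulting kernel.

Consider the Markov chain on $\R_+^\K$ whose transition has two stages. First, the state is multiplied by $\theta$ with probability $1/\theta$, and is otherwise reset to $(\theta r_K)_K$. Second, each coordinate moves independently according to $\kappa_K$. The reset makes the transition a contraction in total variation, so the chain has a unique invariant law. Let $W$ have this law.

Each coordinate is itself a chain with a reset, so it too has a unique invariant law. By the choice of $\kappa_K$, that law is the law of $v_K$ under $F$. Hence $W_K$ is distributed as $v_K$. With $m$ the item means of $F$, put $V_i=(m_i/m_K)W_K$ for $i\in K$, and $V_i=0$ if $m_K=0$. The law of $V$ belongs to $\F$.

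\paragraph{Verification of \eqref{eq:reset}.}
By \eqref{eq:c}, $c$ is concave and nondecreasing, so $c(V)$ is a concave nondecreasing function of $W$. By Jensen's inequality, the second stage cannot raise its expectation. After the first stage, that expectation is at most $\frac1\theta\E[c(\theta V)]+(1-\frac1\theta)\theta a$. After both stages it equals $\E[c(V)]$, by invariance. This is \eqref{eq:reset}. \qed

\end{document}
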